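\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand{\thesubsection}{\thesection.\alph{subsection}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb R}

\title{On Stochastic Stability at Every Temperature\\
in Mean Field Spin Glass Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aizenman and Contucci showed that if the quenched state of the
Sherrington--Kirkpatrick model is continuous in the temperature, uniformly
in the volume, then it is asymptotically stable under linear Gaussian
deformations, and an infinite family of overlap polynomials has vanishing
mean. We obtain their theorem from one integration by parts and a second
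order Taylor expansion. For their model, which has centered Gaussian
couplings and no external field, we then remove the continuity assumption:
at every inverse temperature $\beta>0$ both conclusions hold with an error
$O(N^{-1/2})$. The added ingredient is a bound on the variance of the
energy, derived by a symmetry and log-concavity argument borrowed from
recent work on the free energy. The proofs are self-contained.
\end{abstract}

\section{Introduction}

The subject of this note is the Sherrington--Kirkpatrick (SK) model
\cite{SK}, in which a configuration $\sigma\in\{-1,1\}^N$ has the energy
\begin{equation}
H_N(\sigma)=-\frac1{\sqrt N}\sum_{i<j}J_{i,j}\sigma_i\sigma_j ,
\end{equation}
the $J_{i,j}$ being independent standard Gaussians. Replicas
$\sigma^1,\sigma^2,\dots$ are independent samples from the Gibbs measure at
inverse temperature $\beta$, with common couplings, and their overlaps are
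$q_{l,m}=N^{-1}\sum_i\sigma^l_i\sigma^m_i$. Averaging over both the replicas
and the couplings gives the quenched state.

The theorem of Aizenman and Contucci \cite[Propositions 3.1 and 5.2]{AC}
assumes that the quenched averages of overlap monomials are equicontinuous in
$\beta$ and converge as $N\to\infty$. It concludes that the limit is unchanged
when the Gibbs weights are multiplied by $e^{\lambda K}$, where $K$ is an
independent Gaussian field with covariance $q^2$, and that for each monomial
$Q$ a certain polynomial $\delta^2Q$ has mean zero. Their proof interchanges
the limit in $N$ with derivatives in $\lambda$, which takes bounds on
truncated correlations and a large field estimate.

Guerra \cite{G} had obtained the first of these identities for almost every
$\beta$, and Contucci and Giardin\`a \cite{CG} proved all of them on average
over $\beta$. Arguin and Chatterjee \cite[Proposition 1.10]{ArC} proved
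stability at any $\beta>0$ where the limiting free energy is differentiable,
and Panchenko \cite{P} did the same for the Ghirlanda--Guerra identities.
Differentiability follows from the Parisi formula \cite{T}, or from the
concavity in $\beta^2$ shown by Chen, Ho and Issa \cite{CHI}. By a much longer
argument, Aronow and Lopatto \cite{AL2} have identified the whole limiting
overlap array.

Our aim is to reach the conclusions of \cite{AC} by a short computation at
finite $N$. It consists of three observations.
\begin{itemize}
\item[1)] The operation $\delta^2$ is the Laplacian in the couplings, so the
quenched state obeys a heat equation in the time $t=N\beta^2/2$. The
deformation by $e^{\lambda K}$ adds $\lambda^2$ to the time.
\item[2)] The second derivative in $t$ is bounded independently of $N$.
Under the continuity assumption, Taylor's formula then gives the theorem of
\cite{AC}.
\item[3)] In zero external field the first derivative is $O(t^{-1/2})$,
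independently of $N$. This gives both conclusions at every $\beta>0$, with an
explicit rate and without the continuity assumption.
\end{itemize}

The derivative formula behind 1) is in \cite{AC,CG}, and its iteration is
studied in \cite{BCK}. The argument for 2) is a pointwise relative of the one
in \cite{CG}. For 3) we use that the law of the disorder, given one Gibbs
sample, is log-concave, and that a symmetry removes the conditioning. This idea
comes from recent work on the free energy \cite{AL1,BM,CHI}; see \cite{MMP} for
an account. What we add is the direct passage from it to the theorem of
\cite{AC}, in which neither the limiting free energy nor its differentiability
appears.

\section{The quenched state and the heat equation}

\subsection{Notation}

Associate with each configuration the unit vector
\begin{equation}
v(\sigma)=(\sigma_i\sigma_j/N)_{1\le i,j\le N}\in\R^{N^2},
\qquad v(\sigma^l)\cdot v(\sigma^m)=q_{l,m}^2 .
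\end{equation}
For $x\in\R^{N^2}$ let $Z(x)=\sum_\sigma e^{x\cdot v(\sigma)}$, and let
$\langle-\rangle_x$ be the average over independent replicas with weights
$e^{x\cdot v(\sigma)}/Z(x)$. Let $g$ be a standard Gaussian vector in
$\R^{N^2}$, write $\Av$ for averages over the disorder, and put
\begin{equation}
E_t(-)=\Av\langle-\rangle_{\sqrt t\,g},\qquad X(\sigma)=g\cdot v(\sigma).
\end{equation}
With $J_{i,j}=(g_{i,j}+g_{j,i})/\sqrt2$, the functions $-\beta H_N$ and
$\beta\sqrt{N/2}\,X$ differ by a term independent of $\sigma$.

The deforming field is $K(\sigma)=g'\cdot v(\sigma)$, with $g'$ an independent
copy of $g$. Multiplying the weights by $e^{\lambda K}$ and normalizing
replaces $\sqrt t\,g$ by $\sqrt t\,g+\lambda g'$, which has the law of
$\sqrt{t+\lambda^2}\,g$. Hence, for any non-random function $Q$ of finitely
many replicas, the quenched average and its deformation are
\begin{equation}\label{shift}
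E^{(N,\beta)}(Q)=E_t(Q),\qquad
E^{(N,\beta)}_{\lambda K}(Q)=E_{t+\lambda^2}(Q),\qquad t=N\beta^2/2 .
\end{equation}

\subsection{The polynomials as a Laplacian}

For $Q$ a function of $n$ replicas, define
\begin{equation}\label{delta}
w_n=\sum_{l=1}^n v(\sigma^l)-n\,v(\sigma^{n+1}),\qquad
\delta^2Q=Q\;w_n\cdot w_{n+1}.
\end{equation}
Expanding the scalar product, and relabeling replicas on which $Q$ does not
depend, we see that $\delta^2Q$ has the same average as
\begin{equation}\label{explicit}
Q\,\Big(\sum_{1\le l\ne m\le n}q_{l,m}^2-2n\sum_{l=1}^nq_{l,n+1}^2
+n(n+1)\,q_{n+1,n+2}^2\Big).
\end{equation}
For a monomial $Q$ with graph $G$ this is the polynomial $Q_{\delta^2G}$ of
\cite{AC}: their $\delta$ is the multiplication by $w_n$, and their contraction
of two half-edges is the scalar product. For instance, $Q=q_{1,2}^2$ gives
$2q_{1,2}^4-8q_{1,2}^2q_{2,3}^2+6q_{1,2}^2q_{3,4}^2$.

\begin{lem}\label{heat}
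For every non-random function $Q$ of $n$ replicas and every $t>0$,
\begin{equation}\label{eq:heat}
\frac{d}{dt}E_t(Q)
=\frac1{2\sqrt t}\,E_t\Big(Q\sum_{l=1}^n\big(X(\sigma^l)-\langle X\rangle\big)\Big)
=\frac12\,E_t(\delta^2Q).
\end{equation}
\end{lem}

\begin{proof}
Let $\varphi(x)=\langle Q\rangle_x$. Differentiating the weights gives
$\nabla\varphi=\langle Qw_n\rangle_x$. Since $Qw_n$ is a function of $n+1$
replicas, the same rule gives
$\Delta\varphi=\langle Q\,w_n\cdot w_{n+1}\rangle_x$. All derivatives of
$\varphi$ are bounded, so by Gaussian integration by parts
\[
\frac d{dt}\Av\varphi(\sqrt t\,g)
=\frac1{2\sqrt t}\Av\big(g\cdot\nabla\varphi(\sqrt t\,g)\big)
=\frac12\Av\Delta\varphi(\sqrt t\,g).
\]
These are the three members of \eqref{eq:heat}.
\end{proof}

\section{Stability and zero averages from continuity}

The following is the theorem of \cite{AC}, with continuity required only at
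one temperature and for one observable. When the infinite volume limit exists,
along all $N$ or along a subsequence, the two conclusions read
$E_{\lambda K}(Q)=E(Q)$ and $E(\delta^2Q)=0$.

\begin{prop}\label{cond}
Fix $\beta\ge0$ and $n$. For each $N$ let $Q$ be a non-random function of $n$
replicas with $|Q|\le1$, such as an overlap monomial. Suppose that
$E^{(N,\beta_N)}(Q)-E^{(N,\beta)}(Q)\to0$ whenever $\beta_N\downarrow\beta$.
Then, for every real $\lambda$, as $N\to\infty$,
\begin{equation}
E^{(N,\beta)}_{\lambda K}(Q)-E^{(N,\beta)}(Q)\to0
\qquad\text{and}\qquad E^{(N,\beta)}(\delta^2Q)\to0 .
\end{equation}
\end{prop}

\begin{proof}
By \eqref{shift}, the first claim is the hypothesis with
$\beta_N^2=\beta^2+2\lambda^2/N$. Applying Lemma~\ref{heat} twice, and using
$|w_k|\le2k$, we have
\[
\Big|\frac{d^2}{dt^2}E_t(Q)\Big|=\frac14\,|E_t(\delta^2\delta^2Q)|\le4(n+3)^4 .
\]
Taylor's formula therefore gives, for $s>0$ and $t>0$, and by continuity also
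for $t=0$,
\begin{equation}\label{taylor}
|E_t(\delta^2Q)|\le\frac2s\,|E_{t+s}(Q)-E_t(Q)|+4(n+3)^4s .
\end{equation}
Take $t=N\beta^2/2$. As $N\to\infty$ the first term on the right vanishes, by
the first claim with $\lambda^2=s$. Now let $s\to0$.
\end{proof}

Inequality \eqref{taylor} takes the place of the appendix of \cite{AC}.
Derivatives in $\lambda$ bring down powers of the unbounded field $K$, whereas
derivatives in $t$ produce only overlaps, which are bounded.

\section{Stability without the continuity assumption}

The middle member of \eqref{eq:heat} is controlled by the fluctuations of $X$.
For a fixed configuration, $X(\sigma)$ has variance one. Sampling the
configuration from the Gibbs measure cannot increase this.

\begin{lem}\label{var}
For every $N$ and $t\ge0$, the variance of $X(\sigma^1)$ under $E_t$ is at
most $1$.
\end{lem}

\begin{proof}
For a bounded measurable function $F$,
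\[
E_t\big(F(X)\big)=\sum_\sigma\Av\Big(F\big(g\cdot v(\sigma)\big)\,
\frac{e^{\sqrt t\,g\cdot v(\sigma)}}{Z(\sqrt t\,g)}\Big).
\]
The substitution $g_{i,j}\mapsto\sigma_i\sigma_jg_{i,j}$ preserves $Z$ and the
law $\gamma$ of $g$. It turns $g\cdot v(\sigma)$ into $g\cdot a$, where
$a=v(1,\dots,1)$. So the $2^N$ terms are equal, and $X$ is distributed as
$a\cdot x$ under the probability measure $e^{-U(x)}\gamma(dx)$, where
\[
U(x)=\ln Z(\sqrt t\,x)-\sqrt t\,a\cdot x-N\ln2 .
\]
The Hessian of $\ln Z$ is the Gibbs covariance matrix of $v$, so $U$ is convex,
and its first and second derivatives are bounded. Under such a measure
$a\cdot x$ has variance at most $|a|^2=1$. This classical fact is proved in the
appendix.
\end{proof}

The part of the lemma which we need, the bound on the thermal variance, can
also be deduced from the concavity theorem of \cite{CHI}. The Cauchy--Schwarz
step below is used, in integrated form, in \cite{ArC}.

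\begin{thm}\label{main}
In the SK model with no external field, let $\beta>0$, $N\ge1$ and
$\lambda\in\R$. For every non-random function $Q$ of $n$ replicas with
$|Q|\le1$,
\begin{equation}\label{rates}
\big|E^{(N,\beta)}_{\lambda K}(Q)-E^{(N,\beta)}(Q)\big|
\le\frac{\lambda^2}{\beta}\sqrt{\frac n{2N}}\,,\qquad
\big|E^{(N,\beta)}(\delta^2Q)\big|\le\frac1\beta\sqrt{\frac{2n}N}\,.
\end{equation}
In particular, every limit point of the quenched state is stable under
$e^{\lambda K}$ and gives mean zero to all the polynomials $Q_{\delta^2G}$.
\end{thm}

\begin{proof}
Given $g$, the variables $X(\sigma^l)-\langle X\rangle$ are independent and
centered. Their mean square under $E_t$ is a mean conditional variance, and so
is at most $1$ by Lemma~\ref{var}. Their sum thus has mean square at most $n$,
and the Cauchy--Schwarz inequality in \eqref{eq:heat} yields
\begin{equation}\label{key}
|E_t(\delta^2Q)|=2\,\Big|\frac d{dt}E_t(Q)\Big|\le\sqrt{\frac nt}\,.
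\end{equation}
At $t=N\beta^2/2$ this is the second bound. Integrating over
$[t,t+\lambda^2]$ and using \eqref{shift} gives the first.
\end{proof}

The $p$-spin models, whose Hamiltonian has covariance $Nq^p$, are covered by
the same proofs. One takes
$v(\sigma)=N^{-p/2}(\sigma_{i_1}\cdots\sigma_{i_p})_{i_1,\dots,i_p}$ and
$t=N\beta^2$, and replaces $q^2$ by $q^p$ in \eqref{explicit} and in the
covariance of $K$. We have used only that the $v(\sigma)$ are unit vectors and,
in Lemma~\ref{var}, that flipping spins acts on them by changing the signs of
coordinates. Thus Proposition~\ref{cond} and \eqref{key} hold unchanged, for
even and odd $p$, and \eqref{rates} holds with $2N$ in place of $N$ on the
right sides.

\section{Comments}

The continuity assumption asks that $E_t(Q)$ vary little over time intervals of
length $o(N)$. Stability concerns only intervals of bounded length, and
\eqref{key} controls those of length $o(\sqrt N)$. Theorem~\ref{main} therefore
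bypasses the assumption without proving it. Nor does it show that the quenched
state has a unique limit.

Two further formulas of \cite{AC} can be read off from Section~2. By
\eqref{eq:heat},
$\partial_\beta E^{(N,\beta)}(Q)=\frac12N\beta\,E^{(N,\beta)}(\delta^2Q)$, so
for $\beta>0$ a uniform bound on this derivative improves the second rate in
\eqref{rates} to $O(1/N)$. Also, for $r\ge n+2$, the product
$Q\sum_{1\le l\ne m\le r}q_{l,m}^2$ has the same average as \eqref{explicit}
with the coefficients $-2n$ and $n(n+1)$ replaced by $2(r-n)$ and
$(r-n)(r-n-1)$. Setting $r=0$ gives their real replica formula.

A deterministic external field does not affect Lemma~\ref{heat} or
Proposition~\ref{cond}, but it breaks the symmetry used in Lemma~\ref{var}.
We have not treated the nonlinear deformations $e^{F(K)}$, or their relation to
the additivity of the free energy, which are discussed separately in \cite{AC}.

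\appendix
\section{Appendix}

The variance bound used in Lemma~\ref{var} is a special case of the
Brascamp--Lieb inequality \cite{BL}. For completeness we recall the classical
proof, in which the coordinates are integrated out one at a time. Here
$\gamma_d$ is the standard Gaussian measure on $\R^d$.

\begin{prop}
Let $U:\R^d\to\R$ be convex and $C^2$, with bounded first and second
derivatives, and let $\nu$ be the probability measure proportional to
$e^{-U}\gamma_d$. Then $\Var_\nu(a\cdot x)\le1$ for every unit vector $a$.
\end{prop}

\begin{proof}
Let $d=1$ and $V(z)=z^2/2+U(z)$. Given a $C^1$ function $h$ with bounded
derivative, let $\Phi$ be a primitive of $(h')^2/V''$. By the Cauchy--Schwarz
inequality,
\[
\big(h(z)-h(\tilde z)\big)^2\le
\big(V'(z)-V'(\tilde z)\big)\big(\Phi(z)-\Phi(\tilde z)\big).
\]
Integrate against $\frac12\nu\otimes\nu$. Integration by parts gives
$\nu(V')=0$ and $\nu(V'\Phi)=\nu(\Phi')$, so
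\begin{equation}\label{one}
\Var_\nu(h)\le\nu\Big(\frac{(h')^2}{1+U''}\Big).
\end{equation}
The choice $h(z)=z$ settles the case $d=1$.

For $d>1$, rotate $a$ to the first basis vector and write
$x=(y,z)\in\R^{d-1}\times\R$. The law of $y$ is proportional to
$e^{-W}\gamma_{d-1}$, where $W(y)=-\ln\int e^{-U(y,z)}\gamma_1(dz)$. Let
$\nu_y$ be the conditional law of $z$, and let a subscript $u$ denote
differentiation in a direction of $\R^{d-1}$. Then $W_u=\nu_y(U_u)$ and, by
\eqref{one},
\[
W_{uu}=\nu_y(U_{uu})-\Var_{\nu_y}(U_u)
\ge\nu_y\Big(U_{uu}-\frac{U_{uz}^2}{1+U_{zz}}\Big)\ge0 ,
\]
since $U_{uz}^2\le U_{uu}U_{zz}$ by convexity. The same formulas show that the
first and second derivatives of $W$ are continuous and bounded. So $W$
satisfies the hypothesis in dimension $d-1$, and the claim follows by
induction.
\end{proof}

\end{document}
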